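# A POWER-SUM PROOF THAT THE CHEBYSHEV BOUND FOR CONJUGATE GRADIENTS IS ATTAINED

Claude

*Autonomous unpublished manuscript*

## Abstract

For symmetric positive definite systems with spectrum in a given interval, the minimum residual variant of the conjugate gradient algorithm obeys the Chebyshev bound in exact arithmetic. Cline exhibited, for each $k$, a system that attains this bound at step $k$. We prove his theorem from one observation: the polynomials $T_k-1$ and $T_k+1$ differ only in their constant terms, so their zeros have the same power sums below degree $k$. No trigonometric sum, interpolation formula, or theorem on best approximation is needed. The proof explains the right-hand side in terms of the multiplicities of these zeros, and it corrects a misprinted factor in the original statement. It also applies when $T_k$ is replaced by any nonconstant real polynomial $T$ for which all zeros of $T^2-1$ are real and positive.

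## Introduction

Consider a system

$$Ax=b,\qquad b\neq0,$$

in which $A$ is real and symmetric with eigenvalues in $[\alpha,\beta]$, where $0<\alpha<\beta$. Started from zero, the minimum residual variant of the conjugate gradient algorithm reaches a relative residual of at most $|T_k(0)|^{-1}$ in $k$ steps, where $T_k$ is the Chebyshev polynomial of the interval. The main theorem of Cline [2, Theorem 3], which makes explicit an assertion of Kaniel [4], gives a system of order $k+1$ for which equality holds. Meinardus [8] had earlier given the corresponding example for the standard algorithm; see Li [6]. Such examples continue to serve in lower complexity bounds [12, Lemma 35].

The difficulty in the theorem is a single orthogonality relation. We obtain it by counting the eigenvalues with the multiplicities they have as zeros of $T_k^2-1$. The relation then says that two lists of numbers have equal power sums, and this can be seen without computing either sum. The underlying principle is classical. It follows from Newton's identities and is basic to the Prouhet–Tarry–Escott problem [1]. Moment matching at Chebyshev points has also been used, with another construction, in spectrum estimation [5]. What we offer is the use of this principle to prove Cline's theorem, which we have not seen elsewhere.

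Section 1 contains the complete proof. In section 2, we compare it with earlier arguments and show why the printed statement needs its correction. Section 3 carries the proof over to the standard algorithm and to certain spectra with gaps.

## 1. The Bound and a System That Attains It

Throughout, $k\ge1$, the arithmetic is exact, $x_0=0$, and $\|\cdot\|$ is the Euclidean norm. Of the minimum residual variant (Stiefel [11]) we use only its defining property: $x_k$ minimizes $\|b-Ax\|$ over the span of $b,Ab,\dots,A^{k-1}b$. Thus $r_k=b-Ax_k$ is the shortest vector in the affine space

$$\mathcal R=b+\operatorname{span}\{Ab,\dots,A^kb\}=\{Q(A)b:\ \deg Q\le k,\ Q(0)=1\}.$$

Equivalently, $r_k$ is the unique vector of $\mathcal R$ orthogonal to $Ab,\dots,A^kb$.

Let $T=T_k$ be the polynomial of degree $k$ defined by

$$T\Big(\frac{\alpha+\beta}{2}+\frac{\beta-\alpha}{2}\cos\varphi\Big)=\cos k\varphi .$$

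Two properties can be read from the definition:

1. All $k$ zeros of $T$ lie in $(\alpha,\beta)$, so $T(0)\ne0$.
2. On $[\alpha,\beta]$ we have $|T|\le1$, with equality exactly at the points
$$d_i=\frac{\alpha+\beta}{2}+\frac{\alpha-\beta}{2}\cos\frac{(i-1)\pi}{k},\qquad i=1,\dots,k+1 .$$

By the first, $T(A)b/T(0)$ belongs to $\mathcal R$. By the second, the symmetric matrix $T(A)$ has norm at most one. Hence

$$\|r_k\|\le\frac{\|T(A)b\|}{|T(0)|}\le\frac{\|b\|}{|T(0)|},\tag{1}$$

and we have recovered the familiar bound.

**Theorem 1.** *For a symmetric matrix of any order with eigenvalues in $[\alpha,\beta]$, the minimum residual variant gives $\|r_k\|/\|b\|\le|T_k(0)|^{-1}$.*

We turn to Cline's theorem. The endpoint factor $1/\sqrt2$ below appears as $1/2$ in the statement in [2]. The proof in [2] uses the value given here, and section 2 shows that no other value is correct when $k\ge2$.

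**Theorem 2.** *Let $A=UDU^T$, where $U$ is orthogonal and $D=\operatorname{diag}(d_1,\dots,d_{k+1})$, and let $b'=U^Tb$ have components*

$$b_i'=\begin{cases}\dfrac1{\sqrt2}\,\dfrac1{\sqrt{d_i}},& i=1,\ k+1,\\[2ex] \dfrac1{\sqrt{d_i}},& i=2,\dots,k.\end{cases}$$

*Then the minimum residual variant gives*

$$r_k=\frac{T_k(A)b}{T_k(0)},\qquad \frac{\|r_k\|}{\|b\|}=|T_k(0)|^{-1},$$

*and no symmetric system with eigenvalues in $[\alpha,\beta]$ has a larger relative residual at step $k$.*

**Proof:** Each $d_i$ is a zero of $T^2-1$, say of multiplicity $m_i$. The $k-1$ interior ones are local maxima, so they are at least double. This exhausts the degree $2k$. Hence there are no other zeros, and the multiplicities are $1,2,\dots,2,1$. The hypothesis on $b$ therefore says that $d_i\,b_i'^2=m_i/2$.

Write $s_j(f)$ for the sum of the $j$-th powers of the zeros of a polynomial $f$, counted with multiplicity. If $f=a_0\lambda^k+\dots+a_k$ with $a_0\neq0$, Newton's identities state that

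$$a_0s_j+a_1s_{j-1}+\dots+a_js_0=(k-j)a_j,\qquad j=0,\dots,k-1.$$

(Compare coefficients in $f'=f\cdot\sum_{j\ge0}s_j\lambda^{-j-1}$.) They determine $s_0,\dots,s_{k-1}$ without reference to the constant term $a_k$. Since $T-1$ and $T+1$ differ only in that term,

$$(A^{j+1}b)^T\,T(A)b=\frac12\sum_i m_i\,T(d_i)\,d_i^{\,j}=\frac{s_j(T-1)-s_j(T+1)}2=0,\qquad j=0,\dots,k-1. \tag{2}$$

The middle equality sorts the $d_i$ according to whether $T(d_i)=1$ or $T(d_i)=-1$.

Thus the vector $T(A)b/T(0)$ of $\mathcal R$ is orthogonal to $Ab,\dots,A^kb$, and so it is $r_k$. Its norm is $\|b\|/|T(0)|$ because every $T(d_i)$ is $\pm1$. Maximality follows from (1). ∎

For example, take $k=3$ and $[\alpha,\beta]=[1,5]$, so that the eigenvalues are $1,2,4,5$. The zeros of $T-1$ are $2,2,5$, and those of $T+1$ are $1,4,4$. The three relations (2) say that these lists have the same length, the same sum $9$, and the same sum of squares $33$.

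## 2. Power Sums vs. Earlier Arguments

Three other routes to the attainment of the bound are known to us.

The first is Cline's, from which we keep the plan of proposing the residual and verifying its orthogonality. He makes the verification in the basis $T_0,\dots,T_{k-1}$. The inner products become sums of products of cosines with halved end terms. Each is split into two cosine sums, whose evaluation is left to the reader. Roots of unity shorten that evaluation, but one must still pass to a trigonometric basis and sum a series. In (2) we test directly against $Ab,\dots,A^kb$ and evaluate no sum. The cosine formula for the $d_i$ plays no part in that step.

The second route starts from the formulas of Greenbaum [3] and of Liesen and Tichý [7] for the worst case on $k+1$ arbitrary eigenvalues. These involve the Lagrange products $\prod_{j\ne i}d_j/|d_j-d_i|$. To obtain Theorem 2, one derives the general formula and then evaluates the products at the Chebyshev points. Both stages are absent from section 1.

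The third route uses the dual characterization of best uniform approximation; a recent short version is [10, Lemma 2]. It covers much more general spectral sets. However, it takes the existence of suitable weights from that characterization, so the weights must still be identified before Theorem 2 follows. In section 1 they are found by counting zeros.

Relation (2) also shows that these weights are forced. A characterization of the extremal systems, in the setting of the standard algorithm, is due to Li [6]. We derive the version below to settle the endpoint factor.

**Corollary.** *Equality holds in Theorem 1 if and only if $b=u_1+\dots+u_{k+1}$, where $Au_i=d_iu_i$ and $\|u_i\|^2=c\,m_i/d_i$ for some $c>0$. Here $(m_i)=(1,2,\dots,2,1)$.*

**Proof:** If $b$ has this form, restrict $A$ to the span of the $u_i$, rescale $b$, and apply Theorem 2.

Conversely, suppose both inequalities in (1) are equalities. By property 2, the second forces $b=\sum u_i$ with $Au_i=d_iu_i$, where for the moment some $u_i$ may be zero. The first forces $r_k=T(A)b/T(0)$, since the shortest vector of $\mathcal R$ is unique. By orthogonality, the numbers $y_i=d_iT(d_i)\|u_i\|^2$ satisfy

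$$\sum_{i=1}^{k+1}y_i\,d_i^{\,j}=0,\qquad j=0,\dots,k-1 .$$

This Vandermonde system has rank $k$, and by (2) it is also solved by the numbers $m_iT(d_i)$. Hence $y_i=c\,m_iT(d_i)$ for some $c$, and $c>0$ because $b\ne0$. ∎

With the factor printed in [2], the numbers $d_ib_i'^2$ are $\frac14,1,\dots,1,\frac14$. For $k=1$ this merely rescales $b$. For every $k\ge2$ they are not proportional to the $m_i$, so the bound is not attained.

To see the failure directly, take $k=2$ and $[\alpha,\beta]=[1,3]$, so that $T(0)=7$. The printed vector has squared components $\frac14,\frac12,\frac1{12}$. The polynomial $Q(\lambda)=(3(\lambda-2)^2-1)/11$ has $Q(0)=1$ and gives

$$\frac{\|r_2\|^2}{\|b\|^2}\le\frac{\|Q(A)b\|^2}{\|b\|^2}=\frac{1/66}{5/6}=\frac1{55}<\frac1{49}.$$

## 3. The Standard Algorithm and Spectra with Gaps

The standard conjugate gradient algorithm minimizes $\|A^{-1/2}Q(A)b\|=\|Q(A)A^{-1/2}b\|$ over the same polynomials $Q$. This is the minimum residual problem for the right-hand side $A^{-1/2}b$. By Theorems 1 and 2, the largest relative error in the $A$-norm at step $k$ is therefore also $|T_k(0)|^{-1}$. It is attained by the same matrix with $b'=(1/\sqrt2,1,\dots,1,1/\sqrt2)^T$.

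Since (2) uses no trigonometry, it is not confined to an interval. Let $T$ now be any real polynomial of degree $k\ge1$ such that all zeros of $T^2-1$ are real and positive, and put

$$E=\{\lambda\in\mathbb R:\ |T(\lambda)|\le1\}.$$

On $(-\infty,0]$ the polynomial $T^2-1$ has no zero, and it tends to $+\infty$ at $-\infty$. Hence $|T(0)|>1$ and $E\subset(0,\infty)$, and (1) holds for every symmetric matrix with spectrum in $E$. Relation (2) and the conclusion drawn from it require only that the eigenvalues be the distinct zeros of $T^2-1$ and that $d_ib_i'^2=m_i/2$. We have thus also proved the following.

**Theorem 3.** *Let $T$ be a real polynomial of degree $k\ge1$ such that all zeros of $T^2-1$ are real and positive. Let $d_1,\dots,d_n$ be the distinct zeros and $m_1,\dots,m_n$ their multiplicities. Among symmetric systems with eigenvalues in $E$, the largest value of $\|r_k\|/\|b\|$ for the minimum residual variant is $|T(0)|^{-1}$. It is attained by $A=\operatorname{diag}(d_i)$ and $b_i=\sqrt{m_i/(2d_i)}$.*

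The optimality of $T/T(0)$ in the uniform norm on such a set is known; see Schiefermayr [9]. Theorem 3 supplies an explicit extremal system with no further work.

As an illustration, let $E=[\alpha,\alpha']\cup[\beta',\beta]$, where $0<\alpha<\alpha'<\beta'<\beta$ and the two intervals have equal length, and let $k=2\ell$ be even. The quadratic $\mu(\lambda)=\lambda(\alpha+\beta-\lambda)$ maps each interval onto $[\alpha\beta,\alpha'\beta']$ with nonvanishing derivative. Take $T=C\circ\mu$, where $C$ is the Chebyshev polynomial of degree $\ell$ on $[\alpha\beta,\alpha'\beta']$. Each zero of $C^2-1$ gives two zeros of $T^2-1$ of the same multiplicity, one in each interval, so Theorem 3 applies. The worst relative residual after $2\ell$ steps is

$$|C(0)|^{-1}=\left[\cosh\left(\ell\cosh^{-1}\frac{\kappa'+1}{\kappa'-1}\right)\right]^{-1},\qquad \kappa'=\frac{\alpha'\beta'}{\alpha\beta}.$$

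The extremal right-hand side follows the same rule as in Theorem 2: its components are $1/\sqrt{2d_i}$ at the four endpoints and $1/\sqrt{d_i}$ at the other eigenvalues.
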